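# Training Two-Layer ReLU Networks with Sign Descent Is Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmüller and Steinwart (2022) showed that gradient descent on He-initialized two-layer ReLU networks is not universally consistent, and they left open whether another optimizer would be. We prove that sign descent, which is Adam without its moving averages, is universally consistent under an explicit schedule. The initialization and the range of widths are unchanged, and the input dimension is arbitrary. For positive inputs bounded away from zero, the schedule is a warm-up, a plateau and a decay, and every step but the first uses the full batch. For general inputs, samples are batched by their sign patterns. On the plateau the training loss is large and the output weights oscillate. This carries a vanishing fraction of the neurons far from their initialization and spreads their kinks over the data. The increase of the loss is essential: under a sufficient-decrease rule, sign descent and gradient descent are both inconsistent.

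## 1 Introduction

In classical statistical learning theory, the optimizer is a tool for computing an estimator that has been defined beforehand. For neural networks this separation breaks down, since the optimizer decides which of many stationary points is reached. One may therefore ask whether it can decide even the most basic statistical property of a learning method.

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be drawn i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$, and write
$$R_D(f)=\frac1{2n}\sum_{j=1}^n(y_j-f(x_j))^2,\qquad R_P(f)=\frac12\,\mathbb E_{(x,y)\sim P}(y-f(x))^2 .$$
The conditional mean $f^*$ attains the Bayes risk $R_P^*=\inf_fR_P(f)$. A learning method $D\mapsto f_D$ is *consistent* for $P$ if $R_P(f_D)\to R_P^*$ in probability. It is *universally consistent* if this holds for every $P$ with bounded support.

The initialization of He et al. (2015) sets all biases to zero, so the kink hyperplanes of a two-layer ReLU network all start at the origin. Holzmüller and Steinwart (2022) proved that gradient descent (GD) can fail to move them to the data. As a result, GD with small step sizes is not universally consistent for any widths $m_n\to\infty$ with $m_n=O(n^{1-\varepsilon_0})$. In their experiments, Adam largely avoids this failure. Their Section 10 lists a change of optimizer among the modifications for which universal consistency is unknown.

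### 1.1 Contribution

We show that the failure can be repaired by the training algorithm alone. Sign descent on all parameters, started from the He initialization and run with the schedule of Definition 3, is universally consistent for the same widths (Theorem 4). It uses no regularizer, injected noise or restarts, and it takes $o(m_n)$ steps.

For positive inputs the schedule has the usual warm-up, plateau and decay form (Corollary 5). The result transfers to Adam with its default averaging parameters if idle steps are inserted (Corollary 6).

We also show that the sign geometry alone does not suffice. There is a three-point distribution on which sign descent and GD are inconsistent for all step sizes that satisfy a sufficient-decrease condition (Theorem 7). On this distribution, full-batch sign descent becomes consistent once the schedule is allowed to increase the loss.

### 1.2 Related Work

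The classical consistency theorems of White (1990) and Faragó and Lugosi (1993) assume that the empirical risk is minimized globally. Ji et al. (2021) and Drews and Kohler (2022) prove consistency for networks trained by GD. There, the features available at initialization already approximate every target. This is false in our setting, see Section 7. Steinwart (2019) proposes to fix the zero-bias problem by a data-dependent initialization. To our knowledge, no earlier universal consistency theorem for gradient-based training starts from an initialization whose tangent features fail to be dense.

Sign descent (Bernstein et al., 2018) is a standard model for Adam (Kingma and Ba, 2015), see Balles and Hennig (2018) and Kunstner et al. (2023). Vasudeva et al. (2025) prove that it learns a richer decision boundary than GD on a particular Gaussian mixture, for a bias-free network with a fixed output layer. Their effect concerns the directions in which neurons converge and is not driven by oscillations.

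The closest precedent for our mechanism is due to Ahn et al. (2023). They discovered that oscillating output weights can drive a ReLU bias negative under large-step GD, and they proved this in a two-variable approximation of a sparse coding problem. Li et al. (2019) show a benefit of large initial step sizes on a constructed distribution. Oscillations of adaptive methods are studied by Cohen et al. (2022) and Fong and Yang (2026). We analyze the full network on an arbitrary bounded distribution.

Section 2 defines the training method and Section 3 explains its behavior in one dimension. Sections 4 and 5 state the positive and the negative results. Sections 6 and 7 discuss the proof, and Section 8 lists open questions. All proofs are in the appendix.

## 2 Network Architecture and Training

**Definition 1 (Network).** Let $\varphi(z)=\max\{z,0\}$ and $\tilde x=(x,1)$. A network of width $m$ is the function
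$$f_W(x)=c+\sum_{i=1}^m w_i\,\varphi(\theta_i\cdot\tilde x),\qquad \theta_i=(a_i,b_i)\in\mathbb R^d\times\mathbb R,$$
with parameters $W=(\theta,c,w)$. They are initialized independently by
$$a_{i,0}\sim\mathcal N(0,\tfrac2dI_d),\qquad w_{i,0}\sim\mathcal N(0,\tfrac2m),\qquad b_{i,0}=c_0=0 .$$

**Definition 2 (Sign descent).** For a batch $B\subseteq\{1,\dots,n\}$ let $L_B(W)=\frac1{2|B|}\sum_{j\in B}(y_j-f_W(x_j))^2$, and let $L(W)=R_D(f_W)$. A *step of size $t$ on $B$* replaces $W$ by $W-t\operatorname{sgn}\nabla L_B(W)$. Signs are taken coordinatewise, with the conventions $\operatorname{sgn}0=0$ and $\varphi'(0)=0$.

**Definition 3 (Schedule).** Fix $\gamma\in(3/4,1)$ and distinct nonzero sign patterns $\sigma_1,\dots,\sigma_S\in\{-1,0,1\}^d$. For large $m$, put
$$\Lambda=\log m,\quad \eta=m^{-\gamma},\quad \delta_s=\Lambda^{3s}/m,\quad \tau_s=\Lambda^{2(s-S)},\quad K_s=\lceil\tau_s/\eta\rceil,$$
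and choose any $\nu\in[\Lambda^{3S+2}/m,\ \eta/2]$. Let $B_0=\{j:x_j=0\}$. For $s\ge1$, let $B_s$ consist of those $j$ for which $\operatorname{sgn}x_j=\sigma_s$ and all nonzero coordinates of $x_j$ have modulus at least $1/\Lambda$. Training has three phases, and steps on an empty batch are skipped.

1. *Origin.* Take $\lceil\Lambda^2\rceil$ steps of size $1/\Lambda$ on $B_0$.
2. *Cycles $s=1,\dots,S$.* Step $0$ has size $\delta_s$ and uses only the first sample of $B_s$. Steps $k=1,\dots,K_s$ use $B_s$ and have size $u_{k-1}+u_k$, where
$$u_k=\min\{k\nu,\ \eta/2,\ (K_s-k)\nu\}.$$
3. *Fitting.* Take $T=\lceil m/\Lambda\rceil$ full-batch steps of size $h=m^{-3/2}$.

The predictor $f_D$ is the last iterate.

Within a cycle, the step size rises linearly to $\eta$, stays there, and falls linearly. The parameter $\nu$ is half the slope of the ramps.

## 3 A Closer Look at the Oscillation

Let $d=1$ and suppose that all inputs lie in $[1,3]$. If all residuals $y_j-f_W(x_j)$ have the same sign, a step of size $\eta$ acts on every neuron that is active on some sample by
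$$w_i\leftarrow w_i+\Delta,\qquad (a_i,b_i)\leftarrow(a_i,b_i)+\operatorname{sgn}(w_i)\,\Delta\cdot(1,1),\qquad\Delta=\pm\eta .$$
The output changes by an amount of order $m\eta$. For $\eta\gg1/m$ this outweighs the labels, so all residuals change sign and the output weights oscillate in unison.

The effect on the biases is described by a discrete form of Tanaka's formula:
$$\operatorname{sgn}(w)\,\Delta=|w+\Delta|-|w|-2|w+\Delta|\,\mathbb 1\{w(w+\Delta)<0\}\qquad(w\neq0).$$
The first two terms telescope. Hence a neuron whose output weight keeps its sign returns to its position every second step. A neuron whose output weight crosses zero loses $\eta$ from its bias in *every* step. After $\tau/\eta$ steps its kink lies at $\tau/(a_{i,0}-\tau)$, unless the neuron has become inactive on all samples. Since $a_{i,0}$ is Gaussian, these kinks cover the whole range of the data.

It matters here that a sign step has the same length for large and small neurons. A GD step is proportional to the size of the neuron.

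The neurons that move are those with $|w_{i,0}|\lesssim\eta$, and there are about $m^{3/2}\eta$ of them. Together they contribute about $m^{3/2}\eta^2$ to the output, which is negligible for $\eta\ll m^{-3/4}$. This explains the range of $\gamma$.

## 4 Main Result

**Theorem 4.** *Let $m_n\to\infty$ with $m_n=O(n^{1-\varepsilon_0})$ for some $\varepsilon_0>0$. The learning method of Definitions 1–3 with width $m_n$ is consistent for every bounded distribution $P$ under which $\operatorname{sgn}x\in\{0,\sigma_1,\dots,\sigma_S\}$ almost surely. In particular, if all $3^d-1$ nonzero patterns are listed, it is universally consistent.*

No smoothness, density or noise condition is imposed. In particular, the theorem covers all bounded distributions on which Holzmüller and Steinwart (2022) prove that GD fails.

**Corollary 5 (Positive inputs).** *Let $S=1$ and $\sigma_1=(1,\dots,1)$, and let $m_n$ be as above. The method is consistent for every bounded $P$ whose inputs lie in a compact subset of $(0,\infty)^d$. For large $n$, all of its steps except the first use the full batch. If $d=1$, the first step may use the full batch as well.*

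**Corollary 6 (Adam).** *Let $\beta_1\geq0$ and $\beta_1^2<\beta_2<1$. Theorem 4 also holds for Adam with parameters $\beta_1,\beta_2$ and stability constant zero, provided that each step is preceded by $\lceil\log^2n\rceil$ steps of size zero on the same batch.*

The default values $(0.9,0.999)$ are admissible. The idle steps let Adam's averages forget the previous gradient. The corollary thus shows that Adam admits a universally consistent schedule, but it makes no claim about the schedules used in practice.

## 5 Inconsistency of Monotone Training

Consider full-batch iterations $W_{k+1}=W_k-h_kv_k$, where either $v_k=\nabla L(W_k)$ for all $k$ or $v_k=\operatorname{sgn}\nabla L(W_k)$ for all $k$. Fix $\mu\in(0,1)$. We call the step sizes $h_k\geq0$ *monotone* if the Armijo inequality holds along every step:
$$L(W_k-tv_k)\le L(W_k)-\mu t\,\langle\nabla L(W_k),v_k\rangle\qquad\text{for all }t\in[0,h_k].\tag{1}$$
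Apart from this, they may depend on $D$ and $W_0$ in any way.

**Theorem 7.** *Let $d=1$, let $P$ be uniform on $\{(1,1),(2,-2),(3,1)\}$, and let $m_n\to\infty$ with $m_n=O(n)$. There is $p_0>0$ such that, for large $n$, the following holds with probability at least $p_0$. For both iterations and all monotone step sizes, every $f_{W_k}$ is affine on $[1,3]$, and hence*
$$\inf_{k\ge0}R_P(f_{W_k})\ge R_P^*+1 .$$

This distribution is the right half of the example in Section 5 of Holzmüller and Steinwart (2022). Corollary 5 applies to it. Thus the consistency of full-batch sign descent on this problem depends only on its step sizes.

## 6 Proof Idea

We first define a reference dynamics in which the signs of the residuals are prescribed to alternate. Because the inputs in a batch share one sign pattern, its neurons evolve independently and explicitly (Appendix A). We then show that the residuals along the reference dynamics do have the prescribed signs. Sign descent therefore follows it exactly (Appendices B and C).

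For a hyperplane that avoids the origin, consider the last cycle whose data it separates from the origin. That cycle places polynomially many kinks near the hyperplane. Earlier cycles are too short to interfere, and later cycles do not activate these neurons.

Consequently, the output weights lie within $\ell^\infty$-distance $m^{\gamma-3/2}$, up to logarithmic factors, of a nearly optimal choice. The fitting phase has total length about $m^{-1/2}/\Lambda$. This is long enough to find such weights and too short to disturb the hidden layer (Appendix D).

## 7 Relation to Neural Tangent Kernels

For every $z\in\mathbb R^d$, the map $t\mapsto\nabla_Wf_{W_0}(tz)$ is affine on $(0,\infty)$. The linearization of the network at $W_0$ is therefore affine on every ray, and no way of training it is universally consistent. Theorem 4 thus requires the network to leave the kernel regime.

It does so with a fraction of only about $m^{1/2-\gamma}$ of its neurons. These neurons disappear from the limiting empirical distribution of the hidden layer. Their number still diverges, and they supply the features that are missing at initialization.

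## 8 Conclusion

Zero initial biases do not prevent universal consistency. Large sign steps create the missing features, whereas monotone training can fail to do so.

Our result is asymptotic and restricted to two-layer ReLU networks with fewer neurons than samples. The cycles depend on the labels only through one sign each, so they do not adapt the features to the target. It remains open whether full batches or uniformly drawn minibatches suffice for inputs of mixed signs, and whether Adam is universally consistent without idle steps.

## Appendix A. Notation and Reference Dynamics

Throughout Appendices A–E, $P$ and $m=m_n$ are as in Theorem 4, and $\|x\|_2,|y|\le M$ almost surely. Constants $C$ may depend on every fixed quantity, but not on $n$. Inequalities are meant for large $n$, and "w.h.p." means with probability tending to one. Cycles with an empty batch are ignored.

In the first phase, all preactivations on $B_0$ vanish, so only $c$ moves. If $B_0\neq\emptyset$, it ends at a value $c'$ within $2/\Lambda$ of the mean label on $B_0$. Otherwise $c'=0$. Thus $c'$ depends only on $D$, is bounded, and converges in probability to
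$$c_*=f^*(0)\ \text{ if }P(x=0)>0,\qquad c_*=0\ \text{ otherwise}.$$

Put $\tilde\sigma_s=(\sigma_s,1)$ and
$$\psi_s(\theta)=\max_{j\in B_s}\frac{\theta\cdot\tilde x_j}{\|\tilde x_j\|_1}.$$
This function is $1$-Lipschitz for $\|\cdot\|_\infty$. A neuron is *alive* on a batch if it is active on at least one of its samples, and *dead* otherwise. It is alive on $B_s$ exactly if $\psi_s(\theta_i)>0$.

For $j\in B_s$ we have $\sigma_s\cdot x_j=\|x_j\|_1\ge1/\Lambda$. Hence $t\mapsto\psi_s(a+t\sigma_s,0)$ increases at rate at least $1/(2\Lambda)$. It follows that
$$\{a:|\psi_s(a,0)|\le r\}\text{ meets each line parallel to }\sigma_s\text{ in a segment of length at most }C\Lambda r.\tag{2}$$

**Definition A.1.** Let $\chi\in\{\pm1\}^S$. The *reference dynamics* starts from $(\theta_0,c',w_0)$. In step $k\ge0$ of cycle $s$, let $\Delta$ be $(-1)^k\chi_s$ times the step size. Add $\Delta$ to $c$. For each neuron that is alive on the batch in use, simultaneously add $\Delta$ to $w_i$ and $\operatorname{sgn}(w_i)\Delta\,\tilde\sigma_s$ to $\theta_i$. Leave the other neurons unchanged.

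With $r_j=y_j-f_W(x_j)$, we have
$$-\partial_{w_i}L_B=\frac1{|B|}\sum_{j\in B}r_j\varphi(\theta_i\cdot\tilde x_j),\qquad-\nabla_{\theta_i}L_B=\frac{w_i}{|B|}\sum_{j\in B}r_j\mathbb 1\{\theta_i\cdot\tilde x_j>0\}\tilde x_j .\tag{3}$$
So a reference step equals the sign descent step whenever all residuals on the batch have sign $(-1)^k\chi_s$.

We call neuron $i$ *heavy* if $|w_{i,0}|>2S\eta$. We call it *regular* if it is heavy and $|\psi_s(\theta_{i,0})|>S\eta$ for all $s$.

**Lemma A.2.** *For every $\chi$, the reference dynamics has the following properties.*

*(a) At all times $|w_i-w_{i,0}|\le S\eta$ and $|c-c'|\le S\eta$. During cycle $s$, $\theta_i$ moves along $\tilde\sigma_s$ by at most $\tau_s+2\eta$ in $\|\cdot\|_\infty$.*

*(b) A heavy neuron satisfies $\|\theta_i-\theta_{i,0}\|_\infty\le S\eta$ at all times, and its increments depend on $w_{i,0}$ only through $\operatorname{sgn}w_{i,0}$. A regular neuron is either always alive or always dead on $B_s$.*

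*(c) If a neuron is alive on $B_s$ throughout cycle $s$, then steps $1,\dots,k$ change $w_i$ by $(-1)^k\chi_su_k$. The whole cycle changes $w_i$ by at most $\delta_s$.*

*(d) If, in addition, $|w_i|<\eta/2$ after step $0$, then the cycle changes $\theta_i$ by $-\tau_s\tilde\sigma_s+O(m^{-1/2})$.*

**Proof.** We have $\sum_{l=1}^k(-1)^l(u_{l-1}+u_l)=(-1)^ku_k$ and $u_{K_s}=0$, which gives (c). A neuron that is dead on $B_s$ stays frozen for the rest of the cycle. Hence, during a cycle, neither $w_i$ nor $c$ gets further than $\delta_s+\eta/2\le\eta$ from its starting value. The step sizes of the cycle sum to at most $\tau_s+2\eta$. This proves (a).

By (a), a heavy neuron never changes the sign of $w_i$. Within cycle $s$, the change of $\theta_i$ is therefore $\operatorname{sgn}(w_{i,0})\tilde\sigma_s$ times the change of $w_i$. Together with the Lipschitz property of $\psi_s$, this gives (b).

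For (d), consider a step with $u_{k-1}=u_k=\eta/2$. Before it, $w_i$ has sign $(-1)^{k-1}\chi_s$, so the step adds $-\eta\tilde\sigma_s$ to $\theta_i$. At most $\eta/\nu+3\le Cm\eta$ steps are not of this form. They cause an error of $O(m\eta^2)=O(m^{-1/2})$. ∎

## Appendix B. Stochastic Proofs

Let $N_s$ be the set of neurons with $\sigma_{s,l}\,(a_{i,0})_l\ge1$ for all $l$ such that $\sigma_{s,l}\ne0$. For $i\in N_s$ and $j\in B_s$, we have $a_{i,0}\cdot x_j\ge1/\Lambda$.

**Lemma B.1.** *The following hold w.h.p.*

*(G1) $\|w_0\|_1\le C\sqrt m$, $\sum_i\|a_{i,0}\|_2\le Cm$, $\max_i\|a_{i,0}\|_2\le\Lambda$, and $\sup_{\|x\|_2\le M}|f_{W_0}(x)|\le\Lambda$.*

*(G2) $|N_s|\ge m/C$ for all $s$.*

*(G3) At most $\Lambda m^{3/2}\eta$ neurons are not regular.*

*(G4) For all $\chi$ and $s$, the residual of the reference dynamics at the first sample of $B_s$, just before cycle $s$, has modulus at least $1/n$.*

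**Proof.** The law of large numbers and Gaussian tail bounds give (G2) and the first three claims of (G1). Apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the signs of the $w_{i,0}$. This yields
$$\mathbb E\sup_{\|x\|_2\le M}|f_{W_0}(x)|\le2M\,\mathbb E\Big\|\sum_iw_{i,0}a_{i,0}\Big\|_2\le C,$$
and Markov's inequality completes (G1).

Given $D$, a neuron fails to be regular with probability at most $C\sqrt m\,\eta+C\Lambda\eta$, by (2). Markov's inequality gives (G3).

For (G4), fix $\chi$ and $s$, and condition on $D$ and all $a_{i,0}$. Choose $i\in N_s$ and also condition on the other output weights. This determines $c$ and the trajectories of all other neurons. Neuron $i$ is heavy with probability $1-o(1)$. In that case, by Lemma A.2(b), it contributes $(w_{i,0}+p)z$ to the output at the sample in question. Here $p$ and $z$ depend on $w_{i,0}$ only through its sign, and $z\ge1/\Lambda-C\eta\ge1/(2\Lambda)$. The density of $w_{i,0}$ is at most $\sqrt m$. So the probability that the neuron is heavy and the residual is smaller than $1/n$ in modulus is at most $C\sqrt m\,\Lambda/n\to0$. ∎

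## Appendix C. Training Dynamics

**Proposition C.1.** *On the event of Lemma B.1, sign descent coincides with the reference dynamics for some $\chi$ throughout the cycles. Before each step $k\geq1$ of a cycle, all residuals on its batch have modulus at least $1$. After the last cycle, uniformly for $\|x\|_2\le M$,*
$$|f_W(x)|\le C\Lambda^{3S},\qquad\sum_iw_{i,0}\,\varphi(\theta_i\cdot\tilde x)=f_{W_0}(x)+o(1).\tag{4}$$

**Proof.** Consider the reference dynamics for any $\chi$. Treating heavy and other neurons separately, Lemma A.2, (G1) and (G3) give, at all times,
$$\sum_i(|w_{i,0}|+S\eta)\,\|\theta_i-\theta_{i,0}\|_\infty\le C(\sqrt m+m\eta)\eta+C\Lambda m^{3/2}\eta^2=o(1).\tag{5}$$
This proves the second part of (4). It also allows us to replace $\theta_i$ by $\theta_{i,0}$ in $f_W$. The terms $(w_i-w_{i,0})\varphi(a_{i,0}\cdot x)$ of the non-regular neurons sum to $O(\Lambda^2m^{3/2}\eta^2)=o(1)$. Therefore
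$$f_W(x)=c+f_{W_0}(x)+\sum_{i\text{ regular}}(w_i-w_{i,0})\,\varphi(a_{i,0}\cdot x)+o(1).\tag{6}$$
By Lemma A.2(b) and (c), each completed cycle $s$ contributes at most $Cm\delta_s=C\Lambda^{3s}$ to this sum. This gives the first part of (4).

Now choose $\chi_s$ recursively as the sign of the residual in (G4). Step $0$ of cycle $s$ is then a sign descent step. It adds either $\chi_s\delta_s$ or $0$ to each $w_i$. It adds $\chi_s\delta_s$ for every regular neuron in $N_s$, and there are at least $m/C$ of these. Hence (6) shows that after this step
$$\chi_sf_W(x_j)\ge\Lambda^{3s-1}/C-C\Lambda^{3s-3}-C\Lambda\geq M+1\qquad(j\in B_s).$$

Next let $1\le k<K_s$. Regular neurons that are dead on $B_s$ contribute nothing to (6) at $x_j$ for $j\in B_s$. Lemma A.2(c) applies to the other regular neurons, and $u_k\ge\nu$. After step $k$ we thus have
$$(-1)^k\chi_sf_W(x_j)\ge\frac{m\nu}{C\Lambda}-C\Lambda^{3S}\geq M+1\qquad(j\in B_s).$$
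In both cases, all residuals before the next step have the prescribed sign and modulus at least $1$. By (3) and induction, the two dynamics coincide. ∎

Let $X_s$ be the support of the input distribution restricted to $\{\operatorname{sgn}x=\sigma_s\}$, and put $H_s(\vartheta)=\max_{x\in X_s}\vartheta\cdot\tilde x$, with $\max\emptyset=-\infty$. We call $\vartheta=(\alpha,-1)$ *admissible* if $H_s(\vartheta)\neq0$ for all $s$ and $H_s(\vartheta)>0$ for some $s$. The largest such $s$ is denoted by $s(\vartheta)$.

**Proposition C.2 (Spreading of the kinks).** *Let $\vartheta$ be admissible, $s=s(\vartheta)$ and $\zeta>0$. W.h.p., after the last cycle at least $m^{3/2-\gamma}/\Lambda^C$ neurons satisfy $\|\theta_i/\tau_s-\vartheta\|_\infty\le\zeta$.*

**Proof.** Choose $\kappa>0$ with $H_s(\vartheta)>\kappa$ and $H_{s'}(\vartheta)<-\kappa$ for all $s'>s$. We may assume that $\zeta\|\tilde x\|_1<\kappa$ whenever $\|x\|_2\le M$. The event $\{\operatorname{sgn}x=\sigma_s,\ \vartheta\cdot\tilde x>\kappa\}$ has positive probability, and the cutoff $1/\Lambda$ tends to zero. So w.h.p. $B_s$ contains a sample $x_*$ with $\vartheta\cdot\tilde x_*>\kappa$.

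Condition on $D$ and consider the neurons with
$$|w_{i,0}|\le\frac\eta4,\qquad\Big\|\frac{a_{i,0}}{\tau_s}-\alpha-\sigma_s\Big\|_\infty\le\frac\zeta2,\qquad|\psi_{s'}(\theta_{i,0})|>\frac{2\tau_s}{\Lambda^2}\quad\text{for all }s'<s .$$
By (2), the third condition removes only a fraction $O(1/\Lambda)$ of the cube defined by the second. The Gaussian density is bounded below on this cube. So the neurons satisfy all three conditions independently, each with probability at least $\sqrt m\,\eta\,\tau_s^d/C$. By Chebyshev's inequality, their number is w.h.p. as large as claimed.

Follow one of these neurons in the reference dynamics. The cycles before $s$ move $\theta_i$ by at most $2\tau_s/\Lambda^2$ in total. In each of them the neuron is therefore always alive or always dead. By Lemma A.2(c), we get $|w_i|\le\eta/4+S\delta_S<\eta/2$ after step $0$ of cycle $s$.

During that cycle, $\theta_i$ moves by $-\beta\tilde\sigma_s$ with $\beta\le\tau_s+2\eta$. Since $\tilde\sigma_s\cdot\tilde x_*>0$, we always have
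$$\theta_i\cdot\tilde x_*\ge\tau_s\big(\vartheta\cdot\tilde x_*-\zeta\|\tilde x_*\|_1\big)>0 .$$
So the neuron stays alive, and Lemma A.2(d) gives $\|\theta_i/\tau_s-\vartheta\|_\infty\le\zeta/2+o(1)\le\zeta$ at the end of the cycle.

For $s'>s$, the samples of $B_{s'}$ lie in $X_{s'}$ almost surely. The neuron is dead on these batches and does not move again. Proposition C.1 transfers the conclusion to sign descent. ∎

## Appendix D. Consistency Proofs

Write $P_X$ for the input distribution and $\phi_\vartheta(x)=\varphi(\vartheta\cdot\tilde x)$.

**Lemma D.1.** *For every $\varepsilon>0$ there are admissible $\vartheta_1,\dots,\vartheta_N$ and $A<\infty$ such that the following holds for every $m$. With probability at least $1-\varepsilon$, there are coefficients $|\lambda_l|\le A$, depending only on $W_0$, such that*
$$g=c_*+f_{W_0}+\sum_{l=1}^N\lambda_l\phi_{\vartheta_l}\qquad\text{satisfies}\qquad R_P(g)\le R_P^*+\varepsilon .$$

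**Proof.** Let $\mathcal H$ be the space of functions in $L^2(P_X)$ that vanish $P_X$-almost everywhere on $\{0\}$. We first show that the admissible features span a dense subspace of $\mathcal H$.

Let $q\in\mathcal H$ be orthogonal to all of them, and fix $\alpha\in\mathbb R^d$. For all but finitely many $t>0$, the vector $(\alpha/t,-1)$ is admissible or its feature vanishes almost surely. By continuity,
$$\int\varphi(\alpha\cdot x-t)\,q(x)\,dP_X(x)=0\qquad\text{for all }t>0 .$$
Differentiating twice in the sense of distributions shows that the image of the signed measure $qP_X$ under $x\mapsto\alpha\cdot x$ vanishes on $(0,\infty)$. Using $-\alpha$, it also vanishes on $(-\infty,0)$. Hence the Fourier transform of $qP_X$ is constant. So $qP_X$ is concentrated at the origin, and $q=0$.

Apply Gram–Schmidt to a countable dense family of admissible features to obtain an orthonormal basis $(e_l)$ of $\mathcal H$. The function $G=f^*-c_*-f_{W_0}$ lies in $\mathcal H$, and
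$$\mathbb E\langle G,e_l\rangle^2=\langle f^*-c_*,e_l\rangle^2+2\,\mathbb E\langle\phi_{\theta_{1,0}},e_l\rangle^2 .$$
This sequence is summable and independent of $m$. By Markov's inequality, we can fix a finite initial part of the basis such that, with probability at least $1-\varepsilon$, the projection of $G$ onto it has squared error at most $2\varepsilon$ and norm bounded by a constant. This projection is a combination of finitely many fixed admissible features with bounded coefficients. ∎

The next lemma is a comparator argument from convex optimization, with a radius that grows along the iteration. The motion of the hidden layer is treated as an arbitrary perturbation. We allow small errors in the signs for use in Appendix E.

**Lemma D.2 (Fitting).** *Let $W^{k+1}=W^k-hU^k$ for $0\le k<T$, where*
$$\|U^k\|_\infty\le1+1/m,\qquad\langle\nabla_wL(W^k),U^k_w\rangle\ge\|\nabla_wL(W^k)\|_1-1 .$$
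*Assume that $\|w^0\|_1\le C\sqrt m$ and $\sum_i\|\theta_i^0\|_2\le Cm$. Assume further that some $w^*$ satisfies $\|w^0-w^*\|_\infty\le\rho$ and $L(\theta^k,c^k,w^*)\le L^*\le C$ for all $k$. Then*
$$L(W^T)\le L^*+C\,\frac{\rho+h}{Th}\,L(W^0)+\frac C\Lambda .$$

**Proof.** The two norm bounds persist for all $k\le T$, because $Th=O(m^{-1/2}/\Lambda)$. Write $f_{W^{k+1}}-f_{W^k}=p+q$ with
$$p=\sum_i(w_i^{k+1}-w_i^k)\phi_{\theta_i^k},\qquad q=c^{k+1}-c^k+\sum_iw_i^{k+1}\big(\phi_{\theta_i^{k+1}}-\phi_{\theta_i^k}\big).$$
On the data, $|p|\le Chm=Cm^{-1/2}$ and $|q|\le Ch\sqrt m=C/m$. Expanding the square and using $\sqrt{2L}\le1+L$ gives
$$L(W^{k+1})\le L(W^k)-h\|\nabla_wL(W^k)\|_1+C\,\frac{1+L(W^k)}m .$$

Put $E_k=\max\{L(W^k)-L^*,0\}$ and $\rho_k=\rho+(k+2)h$ for $k\geq-1$. Then $\|w^k-w^*\|_\infty\le\rho_k$. Since $L$ is convex in $w$, we get $\|\nabla_wL(W^k)\|_1\ge E_k/\rho_k$. Thus
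$$E_{k+1}\le(1-h/\rho_k)E_k+C(1+E_k)/m .$$
Let $V_k=\rho_{k-1}E_k$. Multiplying by $\rho_k$ and using $\rho_k-h=\rho_{k-1}\geq\rho_k/2$, we obtain
$$V_{k+1}\le(1+C/m)V_k+C\rho_{T-1}/m .$$
Hence $V_T\le C(V_0+\rho_{T-1}/\Lambda)$. Dividing by $\rho_{T-1}\ge Th$ proves the claim. ∎

**Proof of Theorem 4.** Fix $\varepsilon>0$, take $g$ from Lemma D.1, and fix $\zeta>0$. Let $I_l$ be the set of neurons that Proposition C.2 provides for $\vartheta_l$. Define
$$w^*=w_0+v,\qquad v_i=\sum_{l=1}^N\frac{\lambda_l\,\mathbb 1\{i\in I_l\}}{\tau_{s(\vartheta_l)}\,|I_l|}.$$
Then $\|v\|_1\le\Lambda^C$ and $\|v\|_\infty\le\Lambda^Cm^{\gamma-3/2}$.

Let $W^0$ be the state after the last cycle. Since $\eta\le m^{\gamma-3/2}$, Lemma A.2(a) allows the choice $\rho=\Lambda^Cm^{\gamma-3/2}$ in Lemma D.2. The norm bounds follow from (G1) and Lemma A.2(a), and (4) gives $L(W^0)\le\Lambda^C$.

By (4), the definition of $I_l$ and the homogeneity of $\varphi$, the network $(\theta^0,c^0,w^*)$ differs from $g$ by at most
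$$NA\zeta\,\|\tilde x\|_1+|c'-c_*|+o(1)$$
on $\{\|x\|_2\le M\}$. Replacing $(\theta^0,c^0)$ by $(\theta^k,c^k)$ changes it by at most $C(1+\|w^*\|_1)Th=O(1/\Lambda)$.

The function $g$ is independent of $D$ and bounded by $C\Lambda$ under (G1). So Chebyshev's inequality gives $R_D(g)-R_P(g)\to0$ in probability. For small enough $\zeta$, we may therefore take $L^*=R_P^*+2\varepsilon$ with probability at least $1-\varepsilon-o(1)$. Since $(\rho+h)/(Th)\le\Lambda^Cm^{\gamma-1}$, Lemma D.2 yields
$$R_D(f_D)\le R_P^*+2\varepsilon+o(1).\tag{7}$$

It remains to pass to the population risk. We use Theorem 1 of Srebro et al. (2010) in the following form. Let a class $\mathcal F$ have squared loss bounded by $\bar L$ and worst-case Rademacher complexity $\mathfrak r_n$. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies
$$R_P(f)\le R_D(f)+C\big(\sqrt{R_D(f)\,\xi_n}+\xi_n\big),\qquad\xi_n=\mathfrak r_n^2\log^3n+\frac{\bar L\log n}n .$$
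Take $\mathcal F$ to be the class of networks with $|c|+\sum_i|w_i|\|\theta_i\|_2\le Q$, where $Q=C\Lambda\sqrt m$. It contains $f_D$ w.h.p. We have $\bar L\le CQ^2$, and the contraction inequality gives $\mathfrak r_n\le CQ/\sqrt n$. Thus $\xi_n\le Cm\log^5n/n\to0$. Together with (7), this proves consistency, since $\varepsilon$ was arbitrary. ∎

**Proof of Corollary 5.** For large $n$, we have $B_0=\emptyset$ and $B_1=\{1,\dots,n\}$. Only the last claim remains.

For $d=1$, we have $-\partial_{w_i}L(W_0)=\varphi(a_{i,0})\,\frac1n\sum_jr_jx_j$. If some $a_{i,0}$ is positive, the sum is almost surely nonzero. Call its sign $\chi_1$. A full-batch first step then adds $\chi_1\delta_1$ to $w_i$ exactly for the alive neurons, and it changes every other parameter by at most $\delta_1$. Use this step as step $0$ of the reference dynamics. Then (G4) is not needed. The displacement bounds of Lemma A.2 still hold, and motion along $\tilde\sigma_1$ fails only by $O(\delta_1)$ in this one step. The estimates of Appendices C and D absorb this error. ∎

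## Appendix E. Proof for Adam

**Proof of Corollary 6.** In each coordinate, Adam moves against the direction $U=\hat\mu/\sqrt{\hat v}$, with $0/0=0$. Here $\hat\mu$ and $\hat v$ are averages of the past gradients and of their squares, with weights proportional to $\beta_1^j$ and $\beta_2^j$ at lag $j$.

Put $J=\lceil\log^2n\rceil$ and $q=\max\{\beta_2,\beta_1^2/\beta_2\}^{1/2}<1$. At a step of nonzero size, the last $J+1$ gradients have the same value $g$. Hence
$$\hat\mu=(1-p_1)g+\mu',\qquad\hat v=(1-p_2)g^2+v',$$
where $0\le p_1,p_2\le q^J$ and where $\mu',v'$ collect the older terms. The Cauchy–Schwarz inequality gives $|\mu'|\le Cq^J\sqrt{v'}$. If $G$ bounds all gradients so far, then $\sqrt{v'}\le q^JG$. It follows that
$$|U|\le1+Cq^J,\qquad|U-\operatorname{sgn}g|\le\begin{cases}Cq^J&\text{if }g=0,\\ Cq^J(1+G/|g|)&\text{if }g\ne0.\end{cases}\tag{8}$$
The first bound keeps every parameter within $C\Lambda$ of its initial value, so $G\le n^C$ under (G1). Note that $q^J$ decays faster than any power of $n$.

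In the first phase only $c$ moves, and by (8) it again ends within $2/\Lambda$ of the mean label on $B_0$. Start the reference dynamics from this value.

The displacements in the reference dynamics are integer combinations of $\nu,\eta/2,\delta_1,\dots,\delta_S$ with coefficients $O(m^2)$. They therefore lie in a deterministic set of size at most $m^C$. The densities of $w_{i,0}$ and of $a_{i,0}\cdot x_j$ for $j\in B_s$ are at most $\sqrt m$ and $C\Lambda$. By a union bound, w.h.p. all $|w_i|$ and all $|\theta_i\cdot\tilde x_j|$ with $j\in B_s$ stay above $n^{-C}$ along the reference dynamics. By (G4) and Proposition C.1, so do the moduli of the residuals on the batch in use.

The nonzero summands in each coordinate of (3) have the same sign, and the nonzero input coordinates are at least $1/\Lambda$ in modulus. Thus, in a neighborhood of radius $n^{-C'}$ of a reference iterate, each gradient coordinate either vanishes identically or has a constant sign and modulus at least $n^{-C'}$. By (8) and induction over the steps, Adam stays within $n^{C''}q^J$ of the reference dynamics throughout the cycles.

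Consequently, (4) and Proposition C.2 hold for Adam as well. In the fitting phase, (8) implies the conditions of Lemma D.2 on $U^k$. The proof of Theorem 4 now applies. ∎

## Appendix F. Inconsistency Proof

As in Holzmüller and Steinwart (2022), we use that the slope is learned much faster than the intercept. We combine this with the standard bound on path length that follows from sufficient decrease.

**Proof of Theorem 7.** The Bayes risk is $0$. The best affine predictor is the zero function, which has risk $1$. It thus suffices to prove that the iterates remain affine on $[1,3]$.

Neurons outside $I=\{i:a_{i,0}>0\}$ never move. Discard steps with $v_k=0$. Define the length of step $k$ as $\ell_k=h_k$ for sign descent and as $\ell_k=h_k\|\nabla L(W_k)\|_2/\sqrt m$ for GD. There are at most $4m$ parameters, so in both cases
$$\|W_{k+1}-W_k\|_2\le2\sqrt m\,\ell_k,\qquad L(W_k)-L(W_{k+1})\ge\frac\mu2\,\ell_k\|\nabla L(W_k)\|_1 .\tag{9}$$
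Let $A\ge1$ be a constant to be chosen at the end. In this proof, constants $C$ do not depend on $A$.

*Step 1: Short paths stay affine.* W.h.p.,
$$\sum_{i\in I}a_{i,0}\ge m/C,\qquad\sum_{i\in I}|w_{i,0}|\ge\sqrt m/C,\qquad\|w_0\|_2\le C .$$
While the total length is at most $A/m$, we have $\|W-W_0\|_2\le2A/\sqrt m$ and $\|W-W_0\|_1\le4A$. So these bounds persist for large $m$, after enlarging $C$.

Suppose that all neurons in $I$ are active on $[1,3]$. Put $F_l=\frac1n\sum_j(f_W(x_j)-y_j)x_j^l$ for $l=0,1$. For $i\in I$,
$$\partial_{a_i}L=w_iF_1,\qquad\partial_{b_i}L=w_iF_0,\qquad\partial_{w_i}L=a_iF_1+b_iF_0 .\tag{10}$$
In particular, $\|\nabla L\|_2\ge(|F_0|+|F_1|)/C$. For either method, a step therefore moves $\theta_i$ by at most $C(1+\sqrt m|w_i|)\ell_k$ in $\|\cdot\|_\infty$. Its total displacement is at most
$$t_i=CA\,(A+\sqrt m\,|w_{i,0}|)/m .$$
Let $\mathcal E_A$ be the event that no $i$ satisfies $0<a_{i,0}\le2t_i$. On $\mathcal E_A$, induction shows that all neurons in $I$ remain active on $[1,3]$ as long as the total length is at most $A/m$.

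*Step 2: The probability.* The probability of $\mathcal E_A$ is at least $(1-CA^2/m)^m$, which is bounded away from zero. Given $\mathcal E_A$, the neurons are still independent and the $w_{i,0}$ have symmetric signs. Hence the initial slope $\sum_{i\in I}w_{i,0}a_{i,0}$ has conditional second moment at most $C$.

Let $\hat px+\hat q$ be the least-squares line of $D$. By Chebyshev's inequality, the following hold together with conditional probability at least $1/2$: the initial slope is at most $C$ in modulus, each of the three points has frequency at least $1/4$ in $D$, and $|\hat p|+|\hat q|\le C/\sqrt n\le C/\sqrt m$. We work on the intersection of all these events.

*Step 3: Monotone paths are short.* Suppose that the total length exceeds $A/m$. Stop the iteration when it equals $A/m$, shortening the last step if necessary. By (1), inequality (9) remains valid.

Along this path, $f_{W_k}(x)=p_kx+q_k$ on $[1,3]$. Let $e_k$ be the empirical $L^2$-distance of this line from the least-squares line. Then $e_0\le C$, and $L(W_k)=\text{const}+e_k^2/2$. By (9), the $e_k$ decrease and
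$$\ell_k\|\nabla L(W_k)\|_1\le Ce_k(e_k-e_{k+1}).\tag{11}$$
Moreover,
$$e_k^2=(p_k-\hat p)F_1+(q_k-\hat q)F_0,\qquad|p_k-\hat p|+|q_k-\hat q|\le Ce_k,\qquad|F_0|\le e_k .$$
So $|F_0|+|F_1|\ge e_k/C$, and (10) gives $\|\nabla L(W_k)\|_1\ge\sqrt m\,e_k/C$.

If $e_k\ge2|q_k-\hat q|$, then even $|F_1|\ge e_k/C$. In this case the $w$-coordinates in (10) give the stronger bound
$$\|\nabla L(W_k)\|_1\ge me_k/C-4Ae_k\ge me_k/(2C).$$

Let $k_1$ be the first index with $e_k<2|q_k-\hat q|$. By (11), the steps before $k_1$, or all steps if there is no such index, have total length at most $Ce_0/m\le C/m$. If $k_1$ exists, it follows that
$$|q_{k_1}|\le|c_{k_1}|+\|w_{k_1}\|_2\|b_{k_1}\|_2\le C/\sqrt m,$$
and thus $e_{k_1}\le C/\sqrt m$. By (11) again, the remaining steps have total length at most $Ce_{k_1}/\sqrt m\le C/m$.

The total length is therefore at most $C/m$, which is a contradiction once $A>C$. By Step 1, all iterates are affine on $[1,3]$. ∎
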